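# Bias correction with variance information for group coefficient estimation in panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each individual in a panel releases an estimate based on $T$ observations, an estimated covariance matrix, and nothing else. Such summaries suffice to find the groups of individuals that share a coefficient vector. We ask whether they also suffice to estimate that vector. The inverse-variance average over a group of size $n$ has a bias of order $1/T$, which dominates once $n\gg T$. We show that for smooth M-estimators this bias can be read off from the summaries, without knowledge of the model. The resulting correction has a closed form and permits $\sqrt{nT}$ inference whenever $n=o(T^3)$. Both its variance and its range are optimal. In dimension $p$, the minimax risk divided by the usual inverse-variance benchmark tends to $1$ if $n\ll T$, to $(p+4)/2$ if $T\ll n\ll T^3$, and to infinity if $n\gg T^3$. With individual-specific intercepts no model-free correction exists, but for logistic regression a simple change of weights removes the bias.

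## 1 Introduction

Panel data models with latent groups allow coefficients to differ across individuals while retaining the benefits of pooling. They are usually fitted in two stages. The first recovers the groups. The second estimates the coefficient of a group with $n$ members from all of its $nT$ observations (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016).

Yu, Gu and Volgushev (2024) showed that the first stage does not require the data. Their spectral clustering algorithm uses only individual estimates $\hat\beta_i$ and covariance estimates $\hat\Sigma_i$, so it applies when the underlying records are confidential. Debaly et al. (2025) also learn partitions from summaries.

This raises the question of whether the second stage can be carried out from the same input. The obvious estimator is the inverse-variance average within a group. It has two biases of order $1/T$, one from $\hat\beta_i$ and one from the correlation between $\hat\beta_i$ and $\hat\Sigma_i$. Averaging reduces neither, and both involve third-order features of the model that are not reported.

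Earlier work on such biases falls into three categories. The first determines when they can be ignored. For averages of M-estimators the condition is essentially $n=o(T)$; see Zhang, Duchi and Wainwright (2013), Rosenblatt and Nadler (2016) and, for quantile regression, Volgushev, Chao and Cheng (2019). Averages with estimated weights are studied by Gu and Chen (2022) and Guerre and Wang (2026).

The second category removes the bias by returning to the data. Closest to our setting, Gu and Chen (2022) extend the range of the inverse-variance average from $n=o(T)$ to $n=o(T^2)$. They allow nuisance parameters and lose no efficiency, but each data holder must split its sample and estimate its own bias. With the full panel, the analytical correction of Hahn and Newey (2004) permits $n=o(T^3)$.

The third category comes from meta-analysis, where remedies have been developed for particular effect measures (Copas and Lozada-Can, 2009; Stanley, Doucouliagos and Havranek, 2025). We know of no general correction that uses only estimates and covariance matrices, and of no efficiency bound for that problem.

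This paper provides both. The starting point is an identity: multiplying an inverse-variance weighted deviation by its own Wald statistic multiplies its leading bias by exactly $p+4$, whatever the model. This yields a correction that reaches $n=o(T^3)$ with no further input from the individuals. It inflates the variance by the factor $(p+4)/2$. We prove that no function of the summaries has a smaller worst-case factor when $n\gg T$, and that none attains the rate $\sqrt{nT}$ when $n\gg T^3$.

Section 2 presents the identity and the estimator. Section 3.1 gives the limit distribution and the minimax results, and Section 3.2 treats individual-specific intercepts. Section 4 works through an exactly solvable case, and Section 5 lists what remains open. The proofs are collected in the supplementary material.

## 2 Setting and proposed methodology

### 2.1 General setting

Individual $i$ has a parameter $\gamma_i$, which is estimated by minimizing $\sum_{t=1}^T\mathcal L_{it}(\gamma)$. Groups are defined by a subvector $\beta_i\in\mathbb R^p$. Unless stated otherwise, $\gamma_i=\beta_i$. In Section 3.2, $\gamma_i=(\alpha_i,\beta_i)$ with an unrestricted scalar $\alpha_i$.

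Put $\psi_{it}=-\nabla\mathcal L_{it}$ and
$$A_i=-\mathbb E\nabla\psi_{it}(\gamma_i),\qquad B_i=\mathbb E[\psi_{it}(\gamma_i)\psi_{it}(\gamma_i)^\top],\qquad \tilde\Sigma_i=A_i^{-1}B_iA_i^{-\top}.$$

**Assumption 2.1.** The following hold for a constant $K\ge1$.

1. The losses $\mathcal L_{it}$ are convex, independent across $i$ and i.i.d. across $t$.
2. On the ball of radius $1/K$ around $\gamma_i$, the function $\psi_{it}$ has four continuous derivatives. The supremum $H_{it}$ of $\max_{0\le j\le4}\|\nabla^j\psi_{it}\|$ over this ball satisfies $\mathbb E e^{H_{it}/K}\le2$.
3. $\mathbb E\psi_{it}(\gamma_i)=0$, $\|\beta_i\|\le K$, and the eigenvalues of $A_i$ and $B_i$ are at least $1/K$.

Losses and distributions may vary with $i$, $n$ and $T$. The data may be discrete and the model may be misspecified.

Let $\hat A_i$ and $\hat B_i$ be the sample versions of $A_i$ and $B_i$, evaluated at $\hat\gamma_i$. The individual reports $\hat\gamma_i$ and the sandwich matrix
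$$\hat{\tilde\Sigma}_i=T^{-1}\hat A_i^{-1}\hat B_i\hat A_i^{-\top}.$$
If the loss is a negative log-likelihood satisfying the second and third Bartlett identities, all our positive results also hold when $T^{-1}\hat A_i^{-1}$ is reported instead. When a minimizer or an inverse does not exist, the quantity concerned may be defined arbitrarily. We write $\Sigma_i$ and $\hat\Sigma_i$ for the $\beta$-blocks of $\tilde\Sigma_i$ and $\hat{\tilde\Sigma}_i$, so that $T\hat\Sigma_i$ estimates $\Sigma_i$.

### 2.2 Bias versus skewness of weighted deviations: a second-order analysis

Define the Wald statistic
$$W_i(b)=(\hat\beta_i-b)^\top\hat\Sigma_i^{-1}(\hat\beta_i-b).$$
This is the squared distance by which an individual is assigned to a center $b$ in the local analysis of Yu, Gu and Volgushev (2024). It also carries the information needed to locate the center.

**Theorem 2.1.** Let Assumption 2.1 hold with $\gamma_i=\beta_i$. There are bounded vectors $b_i$ and events $\mathcal E_i$, with $\mathbb P(\mathcal E_i^c)=O(T^{-m})$ for every $m$, such that uniformly in $i$
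$$\mathbb E\big[(T\hat\Sigma_i)^{-1}(\hat\beta_i-\beta_i)\mathbf 1_{\mathcal E_i}\big]=\frac{b_i}{T}+O(T^{-2}),\tag{1}$$
$$\mathbb E\big[W_i(\beta_i)(T\hat\Sigma_i)^{-1}(\hat\beta_i-\beta_i)\mathbf 1_{\mathcal E_i}\big]=(p+4)\frac{b_i}{T}+O(T^{-2}).\tag{2}$$

The vector $b_i$ depends on the model, but the ratio $p+4$ does not. A small error in the center also changes both expectations, and it does so in the ratio $p+2$. Since the two ratios differ, bias can be distinguished from a change in the coefficient.

**Remark 2.1.** The proof uses standard stochastic expansions (Hall, 1992; Rilstone, Srivastava and Ullah, 1996). The cancellation occurs because every quadratic term in the expansion of an M-estimator contains the average score as a factor. A related link between bias and skewness appears in the theory of $\mathrm{BC}_a$ intervals (Efron, 1987), where the constants are computed from the data or the model.

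### 2.3 Proposed methodology

At the inverse-variance average, the sample version of (1) vanishes. The sample version of (2) is therefore left with $(p+4)-(p+2)=2$ times the bias, which suggests the following procedure.

**Algorithm 1.** *Input:* the summaries $(\hat\beta_i,\hat\Sigma_i)$ and an estimated group $\hat I$. All sums run over $i\in\hat I$.

1. Compute $\check\beta=\big(\sum\hat\Sigma_i^{-1}\big)^{-1}\sum\hat\Sigma_i^{-1}\hat\beta_i$.
2. Return
$$\tilde\beta=\check\beta-\frac12\Big(\sum\hat\Sigma_i^{-1}\Big)^{-1}\sum W_i(\check\beta)\,\hat\Sigma_i^{-1}(\hat\beta_i-\check\beta),\tag{3}$$
with covariance estimate $\frac{p+4}{2}\big(\sum\hat\Sigma_i^{-1}\big)^{-1}$.

The algorithm has no tuning parameters and uses neither the loss function nor $T$.

### 2.4 Examples

**Example 2.1** (*Regression with grouping on all coefficients*). Given the bounds in its third part, Assumption 2.1 holds for least squares with sub-Gaussian regressors and errors, and for logistic regression with bounded regressors. Even for sample means, which are unbiased, $b_i$ is nonzero whenever the third central moment is nonzero.

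**Example 2.2** (*Logistic regression with individual-specific intercepts*). Let $Y_{it}$ be binary, with conditional log-odds $\alpha_i+x_{it}^\top\beta_i$. Suppose that the data are independent across $i$ and i.i.d. across $t$. Suppose also that $x_{it}$ and $\gamma_i$ are uniformly bounded, and that the second moment matrices of $(1,x_{it}^\top)^\top$ are uniformly positive definite. This is the setting of Theorem 3.3 in Yu, Gu and Volgushev (2024). Assumption 2.1 holds, and the inverse information matrix is reported.

## 3 Theoretical analysis

Fix one group $I$ with $n$ members and common coefficient $\beta$, and put $J=n^{-1}\sum_{i\in I}\Sigma_i^{-1}$. All limits are taken as $n,T\to\infty$ with $p$ fixed.

### 3.1 Generic results for estimation from summaries

**Theorem 3.1.** Let Assumption 2.1 hold with $\gamma_i=\beta_i$. If $\mathbb P(\hat I=I)\to1$ and $n=o(T^3)$, then
$$\Big(\frac{2}{p+4}\sum_{i\in\hat I}\hat\Sigma_i^{-1}\Big)^{1/2}(\tilde\beta-\beta)\ \xrightarrow{d}\ \mathcal N(0,I_p).$$

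Any consistent grouping method can be used. Suppose, for instance, that the group centers are fixed and distinct and that the total number of individuals is polynomial in $T$. Lemma 6.1 below then shows that $\hat\beta_i$ and $T\hat\Sigma_i$ are uniformly consistent. In that case spectral clustering recovers the groups with probability tending to one, by Theorem 3.2 of Yu, Gu and Volgushev (2024).

To study optimality, let the group be known and fix a unit vector $v\in\mathbb R^p$. Define
$$R_{n,T}=\inf_{\hat\vartheta}\ \sup\ \frac{nT\,\mathbb E(\hat\vartheta-v^\top\beta)^2}{v^\top J^{-1}v}.\tag{4}$$
The infimum is over all measurable functions of the $n$ estimates and sandwich matrices. The supremum is over all models that satisfy Assumption 2.1 with $\gamma_i=\beta$ for every $i$. A ratio of one is what the inverse-variance average would achieve with unbiased estimates and known variances.

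**Theorem 3.2.** There is a constant $K_0(p)$ such that, for every $K\ge K_0(p)$,
$$R_{n,T}\ \longrightarrow\ \begin{cases}1&\text{if } n/T\to0,\\[2pt] (p+4)/2&\text{if } n/T\to\infty\text{ and } n/T^3\to0,\\[2pt] \infty&\text{if } n/T^3\to\infty.\end{cases}$$
The first two limits are attained by $v^\top\check\beta$ and $v^\top\tilde\beta$ respectively, truncated to $[-K,K]$. Moreover, $R_{n,T}=O(1)$ if and only if $n=O(T^3)$.

For a scalar coefficient, the worst-case cost of releasing only estimates and standard errors is thus a factor $5/2$ in variance throughout the middle range. The lower bounds use only weighted least squares problems, so they do not depend on unusual loss functions.

### 3.2 Models with individual-specific intercepts

Now let $\gamma_i=(\alpha_i,\beta)$. Define $R'_{n,T}$ as in (4), allowing the estimator to use all of $\hat\gamma_i$ and $\hat{\tilde\Sigma}_i$.

**Theorem 3.3.** If $K\ge K_0(p+1)$ and $n/T\to\infty$, then $R'_{n,T}\to\infty$.

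A single nuisance parameter therefore removes the middle range of Theorem 3.2, and some knowledge of the model becomes necessary. In Example 2.2 it is enough to weight each individual by the inverse volume of its confidence ellipsoid for $(\alpha_i,\beta_i)$. With sums over $\hat I$, let
$$w_i=\det(\hat{\tilde\Sigma}_i)^{-1/2},\qquad \beta^\circ=\frac{\sum w_i\hat\beta_i}{\sum w_i},\qquad \Sigma^\circ=\frac{\sum w_i^2\hat\Sigma_i}{(\sum w_i)^2}.$$

**Theorem 3.4.** In Example 2.2, if $\mathbb P(\hat I=I)\to1$ and $n=o(T^3)$, then $(\Sigma^\circ)^{-1/2}(\beta^\circ-\beta)\xrightarrow{d}\mathcal N(0,I_p)$.

If the matrices $\tilde\Sigma_i$ are equal within the group, there is no variance inflation.

**Remark 3.1.** The weight $w_i$ is the Jeffreys prior evaluated at $\hat\gamma_i$. Firth (1993) showed that penalizing a canonical exponential family likelihood by this prior removes the leading bias. Theorem 3.4 rests on the same bias formula. It shows that the prior can instead be applied as a weight, after the unpenalized estimates have been released.

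## 4 Numerical illustration

The remaining bias can be computed exactly for exponential durations with common rate $\beta=1$. Here $\hat\beta_i=1/\bar Y_i$ and $\hat\Sigma_i=\hat\beta_i^2/T$. Let $n\to\infty$ with $T$ fixed.

The unweighted average tends to $T/(T-1)$, and $\check\beta$ tends to $b=\mathbb E\bar Y/\mathbb E\bar Y^2=T/(T+1)$. The moments of the gamma distribution give $\mathbb E[\bar Y(1-b\bar Y)^3]=-2/(T+1)^2$. Hence
$$\tilde\beta\ \to\ b+\frac{bT}{(T+1)^2}=1-\frac{2T+1}{(T+1)^3}.$$

| $T$ | Unweighted average | $\check\beta$ | $\tilde\beta$ |
|---|---|---|---|
| 15 | 7.14 | −6.25 | −0.76 |
| 30 | 3.45 | −3.23 | −0.20 |
| 60 | 1.69 | −1.64 | −0.05 |

*Table 1: Limiting bias in percent, computed from the formulas above.*

## 5 Conclusion

The summaries that identify the groups also determine their coefficients at the pooled rate, for groups of size up to order $T^3$ and no further. Once $n\gg T$ this has a cost in variance, and (3) attains the smallest possible worst-case cost.

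Our results require smooth losses and independence over time. They do not cover quantile regression or serial dependence, where the variance is estimated nonparametrically. They also require exact homogeneity within groups, because (3) would treat skewed heterogeneity as bias. Finally, we have not determined the minimax constants in the boundary cases $n\asymp T$ and $n\asymp T^3$.

## References

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Copas, J. and C. Lozada-Can (2009). The radial plot in meta-analysis: approximations and applications. *J. R. Stat. Soc. C* 58, 329–344.

Debaly, Z. M., J.-F. Ethier, M. H. Neumann and F. Camirand-Lemyre (2025). Learning centre partitions from summaries. arXiv:2509.16337.

Efron, B. (1987). Better bootstrap confidence intervals. *J. Amer. Statist. Assoc.* 82, 171–185.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80, 27–38.

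Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gu, J. and S. X. Chen (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.

Guerre, E. and Y. Wang (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72, 1295–1319.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Rilstone, P., V. K. Srivastava and A. Ullah (1996). The second-order bias and mean squared error of nonlinear estimators. *J. Econometrics* 75, 369–395.

Rosenblatt, J. and B. Nadler (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5, 379–404.

Stanley, T. D., H. Doucouliagos and T. Havranek (2025). Reducing the biases of the conventional meta-analysis of correlations. *Research Synthesis Methods* 16, 42–59.

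Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

Volgushev, S., S.-K. Chao and G. Cheng (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47, 1634–1662.

Yu, L., J. Gu and S. Volgushev (2024). Spectral clustering with variance information for group structure estimation in panel data. *J. Econometrics* 241. arXiv:2201.01793.

Zhang, Y., J. C. Duchi and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14, 3321–3363.

---

# Supplementary material

## 6 Proofs

### 6.1 Notation

All norms of vectors and arrays are Euclidean. A bar denotes an average over $t$, repeated coordinate indices are summed, and $N$ is a standard normal vector. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-m})$ for every $m$. We write $O_*(\epsilon)$ for a random quantity whose $L^m$ norm is $O(\epsilon)$ for every $m$. All bounds in Sections 6.2 and 6.3 are uniform over Assumption 2.1.

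### 6.2 Proof of Theorem 2.1

Drop the index $i$, and put $z=\sqrt T(\hat\gamma-\gamma)$ and $S=T\hat{\tilde\Sigma}$. Let $\xi_t$ collect the centered entries of $\nabla^j\psi_t(\gamma)$ for $0\le j\le3$ and of $\nabla^j(\psi_t\psi_t^\top)(\gamma)$ for $0\le j\le2$. Put $\eta=\sqrt T\bar\xi$, and let $\eta_\infty$ be centered Gaussian with the same covariance. Rosenthal's inequality gives $\eta=O_*(1)$.

**Lemma 6.1.** There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=O(T^{-\infty})$ on which $S$ and $S^{-1}$ are bounded and $\|z\|+\sqrt T\|S-\tilde\Sigma\|\le C\|\eta\|$. Let $g(z,S)$ be a polynomial in $z$ whose coefficients are smooth functions of the positive definite matrix $S$. On $\mathcal E$,
$$g(z,S)=g_0(\eta)+T^{-1/2}g_1(\eta)+T^{-1}g_2(\eta)+O_*(T^{-3/2})\tag{5}$$
for polynomials $g_0,g_1,g_2$. If $g$ is even in $z$, then
$$\mathbb E[g\mathbf 1_{\mathcal E}]=\mathbb Eg(\tilde\Sigma^{1/2}N,\tilde\Sigma)+O(T^{-1}).$$
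If $g$ is odd in $z$, then
$$\mathbb E[g\mathbf 1_{\mathcal E}]=\mathbb Eg_0(\eta)+T^{-1/2}\mathbb Eg_1(\eta_\infty)+O(T^{-3/2})=O(T^{-1/2}).\tag{6}$$

*Proof.* For a small constant $c_0$, let $\mathcal E=\{\|\bar\xi\|\le c_0,\ \overline{H^2}\le\mathbb EH^2+1\}$. The probability bound follows from the inequalities of Rosenthal and Markov.

On $\mathcal E$ and for $\|h\|\le1/K$, we have $\|\nabla\bar\psi(\gamma+h)+A\|\le C(c_0+\|h\|)$. Hence $h\mapsto h+A^{-1}\bar\psi(\gamma+h)$ is a contraction of the ball of radius $2\|A^{-1}\bar\psi(\gamma)\|$. Its fixed point gives a stationary point of the empirical loss with positive definite Hessian. By convexity this point is $\hat\gamma$, and the stated bounds follow.

Taylor's formula and repeated substitution now give
$$\hat\gamma-\gamma=\sum_{j=1}^3P_j(\bar\xi)+O(\|\bar\xi\|^4),\qquad S=\tilde\Sigma+\sum_{j=1}^2R_j(\bar\xi)+O(\|\bar\xi\|^3).$$
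Here $P_j$ and $R_j$ are homogeneous polynomials of degree $j$ with bounded coefficients. This proves (5). If $g$ is even or odd in $z$, then $g_0$ and $g_2$ have the same parity as $g$, and $g_1$ has the opposite parity.

The vector $\eta$ is centered, and its cumulants of order $j$ are $O(T^{1-j/2})$. Its odd moments are therefore $O(T^{-1/2})$, and its even moments differ from those of $\eta_\infty$ by $O(T^{-1})$. Taking expectations in (5) completes the proof. ∎

**Step 1:** *The second-order terms.* Change the parameter linearly and multiply $\psi$ by a constant matrix so that $A=B=I$. The claims are equivariant under these operations. With all functions evaluated at $\gamma$, put $L_t=\psi_t$ and $\Delta_t=\nabla\psi_t+I$, and define
$$\kappa_{jkl}=\mathbb E L_jL_kL_l,\qquad \nu_{jk,l}=\mathbb E\Delta_{jk}L_l,\qquad \Gamma_{jkl}=\mathbb E\partial_k\partial_l\psi_j.$$
Up to terms of higher order in $\bar\xi$,
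$$\begin{aligned}(\hat\gamma-\gamma)_j&=\bar L_j+\bar\Delta_{jk}\bar L_k+\tfrac12\Gamma_{jkl}\bar L_k\bar L_l,\\ \hat A_{jk}&=I_{jk}-\bar\Delta_{jk}-\Gamma_{jkl}\bar L_l,\\ \hat B_{jk}&=\overline{L_jL_k}+(\nu_{jl,k}+\nu_{kl,j})\bar L_l.\end{aligned}$$
Set $Q_{jkl}=\nu_{jk,l}+\nu_{jl,k}+\Gamma_{jkl}$. Let $C_{jkl}$ be $T$ times the covariance between the linear term of $S_{jk}$ and $\bar L_l$. For $S=\hat A^{-1}\hat B\hat A^{-\top}$, the expansions give
$$C_{jkl}=\kappa_{jkl}+Q_{jkl}+Q_{kjl}.\tag{7}$$

For a likelihood with $S=\hat A^{-1}$, the normalized $\psi$ is still a score, and $C_{jkl}=\nu_{jk,l}+\Gamma_{jkl}$. This agrees with (7) by the third Bartlett identity
$$\kappa_{jkl}+\nu_{jk,l}+\nu_{jl,k}+\nu_{kl,j}+\Gamma_{jkl}=0.$$

Let $N$ be the part of $\eta_\infty$ that corresponds to $\sqrt T\bar L$. Given $N$, the polynomial $g_1(\eta_\infty)$ is affine in the other coordinates. Replacing these by their conditional expectations gives
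$$\mathbb Eg_1(\eta_\infty)=\mathbb E\Big[\tfrac12Q_{jkl}N_kN_l\,\partial_{z_j}g(N,I)+C_{jkl}N_l\,\partial_{S_{jk}}g(N,I)\Big].\tag{8}$$

**Step 2:** *The two expectations.* For $g=(S^{-1}z)_j$ we have $\mathbb Eg_0(\eta)=0$, and (8) equals
$$b_j:=\tfrac12Q_{jkk}-C_{jkk}.$$
By (6), this proves (1).

For $g=(S^{-1}z)_j\,z^\top S^{-1}z$ we have $\mathbb Eg_0(\eta)=T^{-1/2}\kappa_{jkk}$. By the formula for Gaussian fourth moments, the two terms of (8) are
$$\tfrac{p+2}{2}Q_{jkk}+Q_{jkk}+2Q_{kkj}\qquad\text{and}\qquad-(p+2)C_{jkk}-2C_{jkk}-C_{kkj}.$$
Equation (7) gives $C_{kkj}=\kappa_{jkk}+2Q_{kkj}$. The coefficient of $T^{-1/2}$ in (6) is therefore $(p+4)b_j$, which proves (2). ∎

### 6.3 Proofs of Theorems 3.1 and 3.4 and of the upper bounds in Theorem 3.2

Let $n=O(T^3)$. We may assume that $\hat I=I$. Outside $\mathcal E_i$, replace $(z_i,S_i)$ by $(0,\tilde\Sigma_i)$. The modified pairs are independent, and the modification changes the estimators only with probability $O(T^{-\infty})$. This affects neither their limit laws nor the limiting risks of their truncated versions.

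Put $\epsilon_1=T^{-1/2}+n^{-1/2}$ and $\epsilon_2=T^{-1}+n^{-1/2}$. By Lemma 6.1 and Rosenthal's inequality, the average of $g(z_i,S_i)$ over $i$ is $O_*(\epsilon_1)$ for odd $g$. For even $g$ it is within $O_*(\epsilon_2)$ of the average Gaussian expectation.

**Proof of Theorem 3.1 and of the upper bounds.** Define
$$\hat J=\frac1n\sum_iS_i^{-1},\qquad h=\hat J^{-1}\frac1n\sum_iS_i^{-1}z_i,$$
$$m(x)=\frac1n\sum_iS_i^{-1}(z_i-x)(z_i-x)^\top S_i^{-1}(z_i-x).$$
Then $\hat J=J+O_*(\epsilon_2)$ has a bounded inverse, $h=\sqrt T(\check\beta-\beta)=O_*(\epsilon_1)$, and
$$\sqrt T(\tilde\beta-\beta)=h-\tfrac12\hat J^{-1}m(h).$$

The function $m$ is a cubic polynomial. Its linear coefficient is
$$-\frac1n\sum_i\big\{W_i(\beta)S_i^{-1}+2S_i^{-1}z_iz_i^\top S_i^{-1}\big\}=-(p+2)J+O_*(\epsilon_2).$$
Its quadratic coefficients are averages of odd functions, and its cubic coefficients are bounded. Since $\epsilon_1^2\le2\epsilon_2$, it follows that $m(h)=m(0)-(p+2)\hat Jh+O_*(\epsilon_1\epsilon_2)$. Consequently,
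$$\sqrt{nT}(\tilde\beta-\beta)=J^{-1}\frac1{\sqrt n}\sum_i\varphi_i+O_*(\sqrt n\,\epsilon_1\epsilon_2),\qquad \varphi_i=\frac{p+4-W_i(\beta)}2\,S_i^{-1}z_i.$$

We have $\sqrt n\,\epsilon_1\epsilon_2=(n/T^3)^{1/2}+o(1)$, and Theorem 2.1 gives $\mathbb E\varphi_i=O(T^{-3/2})$. By Lemma 6.1,
$$\operatorname{Var}\varphi_i=\frac{\mathbb E[\chi_p^2(p+4-\chi_p^2)^2]}{4p}\Sigma_i^{-1}+O(T^{-1})=\frac{p+4}2\Sigma_i^{-1}+O(T^{-1}).$$
Lyapunov's theorem now proves Theorem 3.1. Taking second moments shows that the ratio in (4) is at most $(p+4)/2+o(1)$ if $n=o(T^3)$, and is bounded if $n=O(T^3)$.

Finally, $S_i^{-1}z_i$ has mean $O(T^{-1/2})$ and variance $\Sigma_i^{-1}+O(T^{-1})$. The ratio for $\check\beta$ is therefore at most $1+o(1)$ if $n=o(T)$. ∎

**Proof of Theorem 3.4.** In logistic regression, $\Delta_t$ is a function of the covariates and the score has conditional mean zero. In normalized coordinates this gives $\nu=0$, so that $Q=C=\Gamma$ is fully symmetric.

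For $g=\det(S)^{-1/2}z_j$, we have $\mathbb Eg_0(\eta)=0$, and (8) equals $\frac12\Gamma_{jkk}-\frac12\Gamma_{kkj}=0$. A linear change of coordinates multiplies the determinant by a constant. Hence $\mathbb E[\det(S_i)^{-1/2}z_i]=O(T^{-3/2})$ also in the original coordinates.

By Lemma 6.1, the $\beta$-block of $\det(S_i)^{-1/2}z_i$ has variance $\Sigma_i/\det\tilde\Sigma_i+O(T^{-1})$. Lyapunov's theorem applies to the sum of these blocks, whose mean is $o(\sqrt n)$. The averages of $\det(S_i)^{-1/2}$ and $T\hat\Sigma_i/\det S_i$ are within $O_*(\epsilon_2)$ of their population versions. Slutsky's lemma completes the proof. ∎

### 6.4 Proofs of the lower bounds (Theorems 3.2 and 3.3)

We move $\beta$ while changing the distribution of individual models in a way that hides the move. Steps 1 and 2 construct the models and the density of their summaries. Step 3 finds the effect of changing a moment, and Step 4 converts it into a risk bound. Steps 5 and 6 choose the moments.

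**Step 1:** *A family of least squares problems.* Let $d$ be the dimension of $\gamma$. Fix $\delta>0$, sufficiently small in terms of $d$. Let $F_0$ be the uniform law of a pair $(X,V)$, with $X\in\mathbb R^d$ and $V$ symmetric, on the set $\{\|X\|\le\delta,\ \|V-I\|\le\delta\}$. Write $\mathbb E_{F_0}XX^\top=(1-\sigma^2)I$. A *design* is a law on the same set that has the same values of $\mathbb EX$, $\mathbb EXX^\top$ and $\mathbb EV$ as $F_0$. Put
$$U=X+\sigma V^{1/2}Z,$$
where $Z$ is standard normal and independent of $(X,V)$. Under every design, $\mathbb EU=0$ and $\mathbb EUU^\top=I$.

Let $\mathbb G$ be the group of lower triangular matrices with positive diagonal, and let $\mu$ be its right Haar measure. Put $\mathbb G_\delta=\{M\in\mathbb G:\|M-I\|<\delta\}$. An individual of *type* $(F,M)$, with $M\in\mathbb G_{2\delta}$, has i.i.d. draws $(U_t,V_t)$ from the design $F$. Its responses are $Y_t=\gamma+MV_t^{-1}U_t$, and its loss is
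$$\mathcal L_t(b)=\tfrac12(Y_t-b)^\top M^{-\top}V_tM^{-1}(Y_t-b).$$
For $\|\beta\|\le1$, Assumption 2.1 holds for all $K\ge K_0(d)$, and $\tilde\Sigma=MM^\top$.

Give the entries of $X$ and $U$ *weight* one and those of $V$ weight two. Conditional expectation given $(X,V)$ preserves the weight of a polynomial. It maps a monomial in $(U,V)$ to the same monomial in $(X,V)$, plus terms of lower degree in $X$. It is thus a bijection between the polynomials of a given weight in $(U,V)$ and those in $(X,V)$.

Distinct monomials in $(X,V)$ are linearly independent in $L^2(F_0)$. For $w\ge3$ we can therefore choose a polynomial $P(X,V)$ that is orthogonal to all monomials of weight less than $w$ and has any prescribed inner products with the monomials in $(U,V)$ of weight $w$. For small $\lambda>0$, the laws $F^\pm=(1\pm\lambda P/2)F_0$ are designs. We call them a *pair of weight $w$*. Their moments of weight less than $w$ agree. Their $(U,V)$-moments of weight $w$ differ by $\lambda$ times the prescribed values.

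**Step 2:** *The density of a summary.* With $\tau=T^{-1/2}$, let
$$\Xi_t(\tau)=(\tau X_t,\ \tau U_t,\ \tau^2V_t,\ \tau^2U_tU_t^\top,\ \tau^3U_t\otimes V_t,\ \tau^4V_t\otimes V_t),$$
and write $\Xi=\sum_t\Xi_t(\tau)=(x,y,a,u,c,e)$. Then $\sqrt T(\hat\gamma-\gamma)=Mz_0$ and $S=MS_0M^\top$, where
$$z_0=a^{-1}y,\qquad S_0=a^{-1}\sum_t(\tau U_t-\tau^2V_tz_0)(\tau U_t-\tau^2V_tz_0)^\top a^{-1}.\tag{9}$$
Both are rational functions of $(y,a,u,c,e)$. Under every design, $\Xi$ converges in law to the same limit $\Xi_\infty=(x_\infty,N,I,I,0,0)$, where $x_\infty\sim\mathcal N(0,(1-\sigma^2)I)$.

Condition on all the pairs $(X_t,V_t)$. Then $y$ is $\mathcal N(x,\sigma^2a)$. It is uncorrelated with the jointly Gaussian residuals in (9), and hence independent of $S_0$. The residuals have a nondegenerate law subject to summing to zero, so $S_0$ is almost surely invertible for $T>d$. The Cholesky factors of $S$ and $S_0$ satisfy $\Lambda=M\Lambda_0$.

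Let $z$ be $Mz_0$ plus an independent $\mathcal N(0,\Omega)$ vector. The matrix $\Omega$ is fixed, and it is zero except in the proof of Theorem 3.3. If $M$ has $\mu$-density $\rho$, then $(z,\Lambda)$ has density $f_{F,\rho}=\mathbb E_Fh_\rho$ with respect to $dz\,d\mu$, where
$$h_\rho(z,\Lambda;\Xi)=\rho(M)\,\phi\big(z;\,Ma^{-1}x,\ \sigma^2Ma^{-1}M^\top+\Omega\big)\Big|_{M=\Lambda\Lambda_0^{-1}}.$$
Here $\phi$ is the normal density with the indicated mean and covariance. We use the same formula for signed $\rho$. For small $\delta$ and $M\in\mathbb G_{2\delta}$, this covariance lies between $0.95(I+\Omega)$ and $1.05(I+\Omega)$. Put $\|z\|_*^2=z^\top(I+\Omega)^{-1}z$.

Choose a smooth cutoff $\chi(a,S_0)\in[0,1]$ that equals one near $(I,I)$. Take its support so small that $\|a-I\|\le\delta$ there, and that $M\Lambda_0\Lambda_0'^{-1}\in\mathbb G_{2\delta}$ whenever $M\in\mathbb G_\delta$ and $\Lambda_0,\Lambda_0'$ come from the support. Then $\mathbb P(\chi<1)=O(T^{-\infty})$. Write $f^\chi_{F,\rho}=\mathbb E_F[\chi h_\rho]$. Let $\mathbb K$ be the relatively compact set of products $M\Lambda_0$, with $M\in\mathbb G_\delta$ and $\Lambda_0$ from the support.

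For $\rho\in C_c^\infty(\mathbb G_\delta)$, all derivatives of $\chi h_\rho$ in $(z,\Xi)$ of order at most six are bounded by
$$C(1+\|\Xi\|)^Ce^{5\|x\|^2}\,e^{-0.4\|z\|_*^2}\,\mathbf 1_{\mathbb K}(\Lambda).\tag{10}$$
This follows from the inequality $\|z-m\|_*^2\ge0.9\|z\|_*^2-9\|m\|^2$. For small $\delta$, Hoeffding's lemma shows that $\mathbb Ee^{20\|x\|^2}$ is bounded.

Let $\bar\pi$ be the uniform $\mu$-density on $\mathbb G_{2\delta}$. Restricting the expectation to the event $\{\chi>0,\ \|x\|\le1\}$ gives, for large $T$,
$$f_{F,\bar\pi}(z,\Lambda)\ge C^{-1}e^{-0.6\|z\|_*^2}\,\mathbf 1_{\mathbb K}(\Lambda).\tag{11}$$

**Step 3:** *The effect of changing a moment.* Let $F^\pm$ be a pair of weight $w\in\{3,5\}$. For a smooth function $\Phi$ of $\Xi$, define
$$\mathcal D\Phi=(\mathbb E_{F^+}-\mathbb E_{F^-})\,\frac1{w!}\,\frac{d^w}{d\tau^w}\Phi\big(\Xi_\infty+\Xi_1(\tau)\big)\Big|_{\tau=0},$$
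where $\Xi_\infty$ is independent of $\Xi_1$. Through (9), a function $g(z_0,S_0)$ is a function of $\Xi$. Write $g_M(z_0,S_0)=g(Mz_0,MS_0M^\top)$.

**Lemma 6.2.** For $\rho\in C_c^\infty(\mathbb G_\delta)$, the functions
$$r_T=T^{w/2-1}\big(f^\chi_{F^+,\rho}-f^\chi_{F^-,\rho}\big)$$
satisfy $|r_T|\le Ce^{-0.4\|z\|_*^2}\mathbf 1_{\mathbb K}$ and converge pointwise to a function $r$. If $\Omega=0$, then for smooth compactly supported $g$,
$$\int g(z,\Lambda\Lambda^\top)\,r\,dz\,d\mu=\int\rho(M)\,\mathcal Dg_M\,d\mu(M).\tag{12}$$
For general $\Omega$, the limit is the convolution in $z$ of this function with $\mathcal N(0,\Omega)$.

*Proof.* We use Lindeberg's replacement method with $\Phi=\chi h_\rho(z,\Lambda;\cdot)$. Change the design from $F^-$ to $F^+$ one observation at a time. At step $t$, let $\Xi'$ be the sum of the other $T-1$ terms, and expand $\Phi(\Xi'+\Xi_t(\tau))$ in $\tau$ with $\Xi'$ held fixed.

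The coefficient of $\tau^j$ is a polynomial of weight $j$ in $(X_t,U_t,V_t)$. For $j<w$, its expectation is the same under both designs. By (10), the expected coefficient of $\tau^w$ is at most $Ce^{-0.4\|z\|_*^2}\mathbf 1_{\mathbb K}$ in absolute value. The expected remainder is at most $\tau^{w+1}$ times such a bound.

Along any sequence of positions $t$, the sum $\Xi'$ converges in law to $\Xi_\infty$. The bound (10) and the exponential moment of $x$ give uniform integrability. Summing the $T$ steps yields the bound on $r_T$ and the limit $r=\mathcal D\Phi$.

To obtain (12), apply the same argument to $\Phi=\chi\int\rho(M)g_M\,d\mu$. The left side converges by dominated convergence, and $\chi=1$ in a neighborhood of $\Xi_\infty$. The convolution statement holds for each $r_T$ and passes to the limit. ∎

From now on we absorb the factor $\lambda$ of Step 1 into $\rho$.

**Step 4:** *An information inequality.* Let $\pi\in C_c^\infty(\mathbb G_\delta)$ be a probability density, and put
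$$f_\infty(z,\Lambda)=\pi(\Lambda)\,\phi(z;0,\Lambda\Lambda^\top+\Omega).$$
Fix $w\in\{2,3,5\}$. Take finitely many pairs $F_j^\pm$ of weights $w_j\le w$, together with functions $\rho_j\in C_c^\infty(\mathbb G_\delta)$. Let $r_T$ and $r$ now denote the sums over $j$ of the functions in Lemma 6.2. Regard $v$ as a vector in the $\beta$-coordinates, and write $\partial_v=v^\top\nabla_z$. With the convention $0/0=0$, define
$$\mathcal I=\int\frac{(r-\partial_vf_\infty)^2}{f_\infty}.$$

**Lemma 6.3.** Suppose that $n/T^{w-2}\to\infty$. If $d=p$ and $\Omega=0$, then
$$\liminf R_{n,T}\ge(1+2\delta)^{-2}/\mathcal I.$$
The same bound holds for $R'_{n,T}$ if $d=p+1$ and $\Omega=\omega^2e_0e_0^\top$, where $e_0$ is the coordinate vector of $\alpha$.

*Proof.* Fix $\epsilon\in(0,1)$. Let $[F]$ denote the point mass at a design $F$, and let $\mathcal U$ be the uniform distribution on the finite collection of designs $F_0,F_j^\pm$. Draw the types of the individuals independently from
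$$\Pi_\theta=(1-\epsilon)[F_0]\otimes\pi+\epsilon\,\mathcal U\otimes\bar\pi+(1-\epsilon)\theta\sum_jT^{(w_j-w)/2}\big([F_j^+]-[F_j^-]\big)\otimes\rho_j.$$
There is a $\theta_0\in(0,1]$, independent of $T$, such that for $|\theta|\le\theta_0$ the last term is bounded in absolute value by half of the second. Thus $\Pi_\theta$ is a probability measure.

Set $\beta=\theta T^{(1-w)/2}v$. If there is an intercept, draw the $\alpha_i$ independently from $\mathcal N(0,\omega^2/T)$. Let $f_\theta$ be the density of $(z,\Lambda)$ under $\Pi_\theta$. The reports $(\sqrt T\hat\gamma_i,\Lambda_i)$ are then i.i.d. with density $f_\theta(z-\theta T^{1-w/2}v,\Lambda)$.

Write $\|h\|_\theta^2=\int h^2/f_\theta$, and define $r_T'$ like $r_T$ with $1-\chi$ in place of $\chi$. The Fisher information about $\theta$ in one report is
$$T^{2-w}\,\big\|(1-\epsilon)(r_T+r_T')-\partial_vf_\theta\big\|_\theta^2.$$
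Decompose $f_\theta=(1-\epsilon)f^\chi_{F_0,\pi}+f_\theta^{\rm rest}$. We bound the three resulting terms uniformly in $\theta$.

* By (10), $f^\chi_{F_0,\pi}$ and $\partial_vf^\chi_{F_0,\pi}$ converge pointwise to $f_\infty$ and $\partial_vf_\infty$, and they obey the same bound as $r_T$. By (11),
$$f_\theta\ge(1-\epsilon)f^\chi_{F_0,\pi}+C_\epsilon^{-1}e^{-0.6\|z\|_*^2}\mathbf 1_{\mathbb K}.$$
Dominated convergence, with a majorant proportional to $e^{-0.2\|z\|_*^2}\mathbf 1_{\mathbb K}$, gives
$$\limsup\ (1-\epsilon)^2\|r_T-\partial_vf^\chi_{F_0,\pi}\|_\theta^2\le\mathcal I.$$

* The function $|r_T'|$ is at most $C_\epsilon T^{3/2}$ times the $(1-\chi)$-part of $f_\theta$. That part has mass $O(T^{-\infty})$, so $\|r_T'\|_\theta\to0$.

* The function $f_\theta^{\rm rest}$ has mass $\epsilon+o(1)$. In $z$ it is a nonnegative mixture of normal densities whose covariances are at least $I/2$. The Cauchy–Schwarz inequality gives $\|\partial_vf_\theta^{\rm rest}\|_\theta^2\le2\epsilon+o(1)$.

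The information in one report is therefore at most $T^{2-w}\{(\sqrt{\mathcal I}+\sqrt{2\epsilon})^2+o(1)\}$.

Give $\theta$ a fixed smooth prior density on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $I_0$. We use the van Trees inequality (Gill and Levit, 1995). For $n$ i.i.d. observations whose density is smooth in $\theta$ and has information at most $I_1$, it bounds the Bayes quadratic risk for $\theta$ from below by $1/(nI_1+I_0)$. Since $v^\top\beta=\theta T^{(1-w)/2}$, every estimator satisfies
$$nT\,\mathbb E(\hat\vartheta-v^\top\beta)^2\ge\Big\{(\sqrt{\mathcal I}+\sqrt{2\epsilon})^2+o(1)+I_0T^{w-2}/n\Big\}^{-1}.$$
The left side is an average over models that satisfy Assumption 2.1 and have $v^\top J^{-1}v\le(1+2\delta)^2$. Letting $\epsilon\to0$ proves the lemma. ∎

Take $w=2$ and no pairs. Then $\mathcal I=1+O(\delta)$, and letting $\delta\to0$ gives $\liminf R_{n,T}\ge1$.

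**Step 5:** *The range $n\gg T$.* For a fully symmetric array $m$, choose a pair of weight three in which $\mathbb E[V_{jk}U_l]$ differs by $m_{jkl}$ and $\mathbb E[U_jU_kU_l]$ differs by $4m_{jkl}$. In this step, subscripts on $g$ denote derivatives in $z$ and superscripts denote derivatives in $S$. By (9), the coefficient of $\tau^3$ in the definition of $\mathcal Dg$ is
$$U_jU_kU_l\big(\tfrac16g_{jkl}+g^{jk}_l\big)-V_{jk}U_l\,\partial_{y_l}\big(y_kg_j+2g^{jk}\big)-2U_jV_{kl}\,y_l\,g^{jk},$$
evaluated at $(y,I)$ with $y=N$.

Take the difference of the expectations and integrate by parts in $N$. The terms that contain derivatives in $S$ have total coefficient $4-2-2=0$. What remains is
$$\mathcal Dg=\tfrac23m_{jkl}\mathbb Eg_{jkl}-m_{jkl}\mathbb E[N_kN_lg_j]=-\tfrac13\mathbb E\big[m_{jkl}N_jN_kN_l\,g(N,I)\big].$$
Thus, with $\Omega=0$ and $\rho=\pi$, (12) shows that we can obtain $r=P(\Lambda^{-1}z)f_\infty$ for any homogeneous cubic polynomial $P$. In that case
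$$\mathcal I=\int\mathbb E\big[\{(M^{-1}v)^\top N+P(N)\}^2\big]\,\pi(M)\,d\mu(M).\tag{13}$$

Take $P(N)=-v^\top N\|N\|^2/(p+4)$. At $M=I$, the expectation equals
$$1-\frac{2(p+2)}{p+4}+\frac{(p+2)(p+4)}{(p+4)^2}=\frac2{p+4}.$$
Apply Lemma 6.3 with $w=3$ and let $\delta\to0$. This gives $\liminf R_{n,T}\ge(p+4)/2$ whenever $n/T\to\infty$.

For Theorem 3.3, take $d=p+1$, $\Omega=\omega^2e_0e_0^\top$ and $P(N)=-N_0^2\,v^\top N$. Convolution replaces the expression in braces in (13) by its conditional expectation given $MN+\omega N'e_0$, where $N'$ is an independent standard normal variable. The second moment of this Gaussian conditional expectation is continuous in $M$. At $M=I$ it equals
$$\mathbb E\big[\{\mathbb E(1-N_0^2\mid N_0+\omega N')\}^2\big]=\frac{2}{(1+\omega^2)^2}.$$
Letting $\delta\to0$ and then $\omega\to\infty$ proves Theorem 3.3.

**Step 6:** *The range $n\gg T^3$.* First let $d=p=1$ and $\Omega=0$. Write $M=e^{\ell/2}$, $d\mu=d\ell$ and $D=\partial/\partial\ell$. For a test function $g$, put $G(y,u)=g(e^{\ell/2}y,e^\ell u)$. Define the following functions of $\ell$:
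$$G_1=\mathbb EG_y(N,1),\qquad G_3=\mathbb EG_{yyy}(N,1),\qquad G_*=\mathbb E[NG_u(N,1)].$$
Multiply the identity $DG=\frac12yG_y+uG_u$ by $y$ and take expectations at $(N,1)$. Integration by parts gives
$$G_3+2G_*=(2D-1)G_1.\tag{14}$$

As a function of $\Xi$, $g_M$ equals
$$\Phi=G\big(y/a,\ (u-2cy/a+ey^2/a^2)/a^2\big).$$
At $a=1$ and $c=e=0$, we have $\partial_a\Phi=-2DG$ and $\partial_c\Phi=-2yG_u$ for all $y$ and $u$.

Choose three pairs, of weights $3$, $3$ and $5$. Among the $(U,V)$-moments of the respective weight, let them differ only in $\mathbb EU^3$, only in $\mathbb EUV$ and only in $\mathbb EU^3V$. Reading off the coefficients of these monomials gives the operators
$$\begin{aligned}\mathcal D_1&=\mathbb E\big(\tfrac16\partial_y^3+\partial_y\partial_u\big)\Phi=\tfrac16G_3+G_*,\\ \mathcal D_2&=\mathbb E\big(\partial_y\partial_a+\partial_c\big)\Phi=-2DG_1-2G_*,\\ \mathcal D_3&=\mathbb E\big\{(\tfrac16\partial_y^3+\partial_y\partial_u)\partial_a+(\tfrac12\partial_y^2+\partial_u)\partial_c\big\}\Phi=-2D\mathcal D_1-(2D-1)G_*.\end{aligned}$$
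The last equality uses the heat equation:
$$\begin{aligned}\mathbb E(\tfrac12\partial_y^2+\partial_u)(yG_u)&=\frac d{ds}\mathbb E\big[\sqrt sN\,G_u(\sqrt sN,s)\big]\Big|_{s=1}\\&=\frac d{ds}\,s^{-1/2}G_*(\ell+\log s)\Big|_{s=1}=(D-\tfrac12)G_*.\end{aligned}$$
Combining the three operators and using (14), we find
$$\mathcal D_3+(8D-6)\mathcal D_1+(D-\tfrac32)\mathcal D_2=(D-1)(G_3+2G_*)-(2D-3)DG_1=G_1.\tag{15}$$

Now set
$$\rho_3=-e^{-\ell/2}\pi,\qquad \rho_1=-(8D+6)\rho_3,\qquad \rho_2=-(D+\tfrac32)\rho_3.$$
By (12), integration by parts in $\ell$, and (15),
$$\int g\,r=\int\rho_3G_1\,d\ell=\int g\,\partial_zf_\infty$$
for every test function $g$. Hence $r=\partial_zf_\infty$ almost everywhere, and $\mathcal I=0$. Lemma 6.3 with $w=5$ gives $R_{n,T}\to\infty$.

For $p>1$, rotate so that $v$ is the first coordinate vector, and use the above construction in that coordinate. For the remaining coordinates $b'$, add the loss $\frac12\|Z'_t-b'\|^2$, where the $Z'_t$ are independent standard normal vectors.

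Let $\varepsilon\in\mathbb R^T$ be the residual vector of the first coordinate, scaled to unit length. Its entries sum to zero. The additional entries of the report are determined by $S_{11}$ and
$$\Big(\bar Z',\quad \sum_t\varepsilon_tZ'_t,\quad \sum_t(Z'_t-\bar Z')(Z'_t-\bar Z')^\top\Big).$$
By rotation invariance, this triple is independent of the data in the first coordinate, and its law does not depend on $\theta$. The Fisher information is therefore unchanged, and again $R_{n,T}\to\infty$.

Finally, if $n/T^3$ is unbounded, this conclusion applies along a subsequence. Together with Section 6.3, this completes the proof of Theorem 3.2. ∎
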